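# The Exact Battery Capacity of a Fluid Stream of Identical Deferrable Loads

Claude

*Autonomous unpublished manuscript*

## With Extensions to Finite and Heterogeneous Collections

*Abstract*—We determine which ideal batteries can be emulated by identical deferrable loads that arrive as a continuous stream at a constant rate. Let $c,\overline w,\underline w\in(0,1]$ be the volume, charge rate and discharge rate, each divided by its individual limit. Madjidian, Roozbehani and Dahleh proved that $c+\overline w\,\underline w\le 1$ is sufficient and left the exact region open. We prove that the condition is also necessary, even if the scheduler knows the whole power signal in advance. The bound extends to heterogeneous loads and irregular arrivals, given bounded service windows, bounded bursts and long-run averages. We show that it is attained for identical loads with a finite periodic arrival rate under an integrality condition, and for pools of different continuous streams in an explicit range of rates. For one continuous stream, we also find the best charge and discharge limits that may vary with the energy level while keeping a fixed ratio.

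## I. INTRODUCTION

Operators of power systems hold reserves against mismatches between supply and demand. Loads whose consumption can be postponed up to a deadline, such as electric vehicles, can supply part of these reserves. Their flexibility is easiest to use when it is offered as a battery with a guaranteed volume, charge rate and discharge rate. An aggregator therefore needs to know which guarantees it can give.

Madjidian, Roozbehani and Dahleh [1], [2] studied this question for identical loads in the limit of a large arrival rate, which we call a *fluid stream*. In terms of the normalized parameters $c,\overline w,\underline w\le 1$, they showed that their mixed-slack policies emulate every battery with

$$c+\overline w\,\underline w\le 1. \tag{1}$$

They proved (1) necessary when one of the three parameters equals one [1, Theorem 2]. Elsewhere their necessary condition is $(\overline w+\underline w-c)^2\le 4\overline w\,\underline w(1-c)$, which applies when $\overline w,\underline w\ge 1-c$ and $\overline w+\underline w\ge c$ [1, Theorem 1]. The gap can be wide. For $c=0.99$ and equal normalized rates, the sufficient condition reaches $0.1$, while the necessary one allows $0.55$. The exact region, rate limits that depend on the energy level, and heterogeneous loads are all posed as open directions in [1].

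This paper closes the gap. Our main result, Theorem 2, states that (1) describes the capacity of a fluid stream exactly. Hence mixed-slack policies realize every maximal battery, and knowledge of the future adds no capacity. The new ingredient is an inequality showing that the mean stored energy and the mean square of the power adjustment draw on a single budget. It gives an upper bound for every collection with bounded windows, bounded bursts and long-run averages (Theorem 1). We then obtain three extensions.

- For a fluid stream, we characterize the level-dependent rate limits of fixed ratio that can be offered (Theorem 3).
- For identical loads with a finite periodic arrival rate, (1) remains exact if the number of active loads is constant and the extreme aggregate powers are integer multiples of one load's rating (Theorem 4).
- For a finite pool of different fluid streams, the upper bound is exact in an explicit range of rates. For all rates we determine the capacity up to a factor $(1+\sqrt5)/2$ (Theorem 5).

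The closest work is [1] and its predecessor [2]. The journal article [3] continues that work; we have not consulted its text, and all comparisons here refer to [1]. Battery models for flexible loads appear earlier in [4], which treats deferrable loads exactly when their power is unlimited, and in [5], which gives inner and outer batteries for thermostatic loads. Exact feasibility tests for discharging a finite storage fleet are given in [6], [7], and inner models of heterogeneous fleets in [8], [9]. Our question concerns a permanent, two-directional service provided by rate-limited loads that keep arriving and leaving.

Our upper bound weights each load's consumption by its age. This idea is related to Little's law [10] and to mean-busy-time inequalities in machine scheduling [11], and we express it as a dissipation inequality in the sense of [12]. Our policies are built from the mixed-slack energy profiles of [1].

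*Notation*

We write $x^+=\max(x,0)$ and $[x]_a^b=\max(a,\min(x,b))$. The length of an interval $J$ is $|J|$. Functions are measurable, and statements about power hold for almost every time. All proofs are in the appendix.

## II. COLLECTIONS OF DEFERRABLE LOADS

A load arrives at time $\tau$, needs energy $E$ within a window of length $T$, and has a finite power rating $\overline P$, where $0<E<\overline PT$. Its consumption $p$ must satisfy

$$0\le p\le \overline P,\qquad p=0\ \text{ outside }[\tau,\tau+T],\qquad \int p\,dt=E. \tag{2}$$

Its accumulated energy is $e(t)=\int_{-\infty}^t p$. The nominal trajectories $p^{\rm nom}$ and $e^{\rm nom}$ correspond to the constant power $E/T$ on the window. Set

$$a=E/\overline P,\qquad b=T-a.$$

These are the charging time and the idle time of a load that only charges at full power. By (2), at age $\sigma=t-\tau$ the quantity $e(t)/\overline P$ lies between

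$$\underline x_\sigma=[\sigma-b]_0^a\qquad\text{and}\qquad \overline x_\sigma=[\sigma]_0^a .$$

A *collection* is a family of loads indexed by $j$ and weighted by a σ-finite measure $\nu$. For individual loads, $\nu$ is the counting measure. We make two assumptions.

$\mathcal A_1$: There is $T^*<\infty$ with $T_j\le T^*$ for all $j$, and $\sup_t\int_{t\le\tau_j\le t+1}\overline P_j\,d\nu<\infty$.

$\mathcal A_2$: The following limits exist, and $K>0$:

$$K=\lim_{L\to\infty}\frac1L\int_{0\le\tau_j\le L}\overline P_j\,d\nu,\qquad C_{\max}=\lim_{L\to\infty}\frac1L\int_{0\le\tau_j\le L}\overline P_ja_jb_j\,d\nu .$$

Thus $K$ is the rated power that arrives per unit time. The following collections satisfy both assumptions.

- A *periodic stream* has identical loads, one arriving at each point of $\mathbb Z/\lambda$.
- A *fluid stream* has identical loads indexed by $\tau\in\mathbb R$, with $d\nu=\lambda\,d\tau$. The choice $\lambda=1/T$ gives the normalized model of [1].
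- A *pool* is a union of finitely many fluid streams, each with its own load data and arrival rate.

A single stream has $K=\lambda\overline P$ and $C_{\max}=Kab$. A pool has $K=\sum_iK_i$ and $C_{\max}=\sum_iK_ia_ib_i$.

A *schedule* assigns to each load a consumption satisfying (2). Its *stored energy* is

$$S(t)=\int\big(e_j(t)-e_j^{\rm nom}(t)\big)\,d\nu .$$

A *signal* is a bounded function $w$ that vanishes for $t<0$. Its *level* is $\chi(t)=\int_{-\infty}^tw$. A schedule *tracks* $w$ if aggregate consumption exceeds its nominal value by $w(t)$ for $t\ge0$. Equivalently, $S(t)=S(0)+\chi(t)$ for $t\ge 0$.

## III. EMULATING A BATTERY

The battery with volume $C$, charge rate $\overline W$ and discharge rate $\underline W$ is the set of signals

$$\mathbb B(\phi)=\{w:\ -\underline W\le w\le\overline W,\ \ |\chi|\le C/2\},\qquad \phi=(C,\overline W,\underline W).$$

*Definition 1 (Realizable and trackable):* A set of signals is *realizable* if a causal policy assigns to each member a schedule with $S(t)=\chi(t)$ for all $t$. It is *trackable* if each member is tracked by some schedule. In the latter case the schedule, including its state at time zero, may depend on the whole signal.

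The convention $S=\chi$ is also used in [1]. Every realizable set is trackable. A realizable battery is *maximal* if no realizable battery strictly contains it.

For a single stream we use the normalization of [1]:

$$c=\frac{C}{Kab},\qquad \overline w=\frac{\overline W}{Kb},\qquad \underline w=\frac{\underline W}{Ka}. \tag{3}$$

Throughout, all three battery parameters are positive. If one of $c,\overline w,\underline w\in[0,1]$ is zero, then (1) holds automatically, and there is no gap to close.

## IV. A SHARP TRADE-OFF BETWEEN BATTERY PARAMETERS

We begin with a restriction on every signal that a fluid stream can track.

*Proposition 1:* Suppose that a schedule for a fluid stream tracks $w$. Then, for every bounded interval $J\subset[0,\infty)$,

$$2\left|\int_JS\,dt\right|+\frac1K\int_Jw^2\,dt\ \le\ C_{\max}\big(|J|+2T\big). \tag{4}$$

▽

To keep the stored energy high, the scheduler must serve loads while they are young. The youngest loads can absorb only a limited power, so any additional consumption goes to older ones. The resulting loss of stored energy is quadratic in the aggregate power, and fluctuations therefore have a cost even when their mean is zero.

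A signal that alternates between $\overline W$ and $-\underline W$ with mean zero has mean square $\overline W\,\underline W$. A battery must accept this signal for arbitrarily long, both when nearly full and when nearly empty. This leads to the following bound.

*Theorem 1:* Suppose $\mathcal A_{1\text{-}2}$ hold. If $\mathbb B(\phi)$ is trackable, then

$$C+\frac{\overline W\,\underline W}{K}\le C_{\max}. \tag{5}$$

▽

For a single stream, dividing (5) by $Kab$ gives (1). The bound in [1, Theorem 1] tests one complete charge and one complete discharge from a common state. The improvement here comes from testing repeated reversals.

*Remark 1 (Signals of moderate speed):* The bound does not rest on very fast signals. The test signal in the proof oscillates with a period $\Pi$ for a time $L$ near each end of the battery. For a fluid stream, tracking that one signal already forces

$$c+\overline w\,\underline w\le 1+\Pi/T+2T/L. \tag{6}$$

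For a six-minute period and a ten-hour window, $\Pi/T=0.01$. ▽

## V. SCHEDULING AND EXACT CAPACITY

We now give policies that meet the bound. For $\eta\in(0,1)$ and $s\in\mathbb R$, set

$$Z_s(\sigma)=\frac a2+\eta\Big(\sigma-\frac T2\Big)+s,\qquad X_s(\sigma)=\big[Z_s(\sigma)\big]_{\underline x_\sigma}^{\overline x_\sigma}.$$

Up to scaling, these are the energy profiles of the mixed-slack policy $\mu^\eta$ of [1]. Within each stream, our policies take the form

$$e_\tau(t)=\overline P\,X_{s(t)}(t-\tau), \tag{7}$$

where $s(t)$ is determined by $t$ and $\chi(t)$. They are therefore causal.

*Theorem 2:* For a fluid stream, the following are equivalent:

1. $\mathbb B(\phi)$ is realizable.
2. $\mathbb B(\phi)$ is trackable.
3. $\overline w\le1$, $\underline w\le1$ and $c+\overline w\,\underline w\le1$.

Such a battery is realized by (7) with $\eta=\underline W/(\overline W+\underline W)$. It is maximal if and only if $c+\overline w\,\underline w=1$. ▽

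*Remark 2 (Relation to earlier results):* The implication 3 ⇒ 1 is due to [1]. We include a proof because the extensions below use it. The new implication is 2 ⇒ 3. Uncertainty about $w$ is listed in [1] among the causes of the trade-off. Theorem 2 shows that, for a fluid stream, the trade-off is unchanged when this uncertainty is removed. ▽

Next, we let the rate limits vary with the level, as proposed in [1, Remark 3]. Let $\overline W(\cdot)$ and $\underline W(\cdot)$ be continuous on $[-C/2,C/2]$ and positive in its interior. Normalize them as in (3), and define

$$\mathbb D=\{w:\ |\chi|\le C/2,\ \ -\underline W(\chi(t))\le w(t)\le\overline W(\chi(t))\}.$$

*Theorem 3:* For a fluid stream, $\mathbb D$ is realizable only if, for all $|\xi|\le C/2$,

$$\overline w(\xi)\le1,\qquad \underline w(\xi)\le1,\qquad \frac{2|\xi|}{C_{\max}}+\overline w(\xi)\,\underline w(\xi)\le1. \tag{8}$$

If $\overline W(\xi)/\underline W(\xi)$ is constant in the interior, then (8) is also sufficient. ▽

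Consequently, for each fixed ratio there is one realizable device that contains all the others. It has the full volume $C_{\max}$ and the limits $\overline W=(1-\eta)R$ and $\underline W=\eta R$, where

$$R(\xi)=\min\left\{\frac{Ka}{\eta},\ \frac{Kb}{1-\eta},\ \sqrt{\frac{K(C_{\max}-2|\xi|)}{\eta(1-\eta)}}\right\}. \tag{9}$$

In [1], a finite arrival rate is handled by approximation and simulation. The next result identifies cases in which the approximation has no error.

*Theorem 4:* Consider a periodic stream, and suppose that

$$\lambda T,\qquad \frac{\lambda E+\overline W}{\overline P},\qquad \frac{\lambda E-\underline W}{\overline P} \tag{10}$$

are integers. Then statements 1–3 of Theorem 2 are equivalent. ▽

*Remark 3 (Other rates):* Suppose only that $\lambda T$ is an integer and $\overline w,\underline w\le1$. Round the rates up to the nearest values $\overline W',\underline W'$ that make (10) integral. Each rate grows by less than $\overline P$. The rounded rates stay within their limits, because $\lambda E+Kb=\lambda T\overline P$ and $\lambda E-Ka=0$. Hence every positive volume up to $C_{\max}-\overline W'\underline W'/K$ is realizable, and none above $C_{\max}-\overline W\,\underline W/K$ is.

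Integrality cannot simply be dropped. If $\lambda T=1$, then $S$ vanishes at every arrival, and no battery with positive parameters is trackable. ▽

Finally, we turn to heterogeneous loads.

*Theorem 5:* Consider a pool, and set $m=\overline W/K$ and $n=\underline W/K$.

(i) Suppose that, for all streams $i$ and $k$,

$$m\le b_i,\qquad n\le a_i,\qquad a_im+b_in-mn\le a_kb_k. \tag{11}$$

Then realizability of $\mathbb B(\phi)$, trackability of $\mathbb B(\phi)$, and (5) are equivalent.

(ii) For arbitrary rates, set

$$\Theta=\sum_iK_i\min\Big\{\frac{a_ib_i}{C},\ \frac{b_i}{\overline W},\ \frac{a_i}{\underline W}\Big\}.$$

If $\mathbb B(\phi)$ is trackable, then $\Theta\ge1$. If $\Theta\ge1$, then $\mathbb B(\alpha\phi)$ is realizable, where $\alpha=(\sqrt5-1)/2$. ▽

Every pool satisfies (11) when the rates are small enough. If all streams have the same product $a_ib_i$, the last inequality in (11) follows from the first two, since it then reads $(a_i-n)(b_i-m)\ge0$.

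## VI. NUMERICAL EXAMPLE

Take the vehicle fleet of [1], with $E=60$ kWh, $T=10$ h, $\overline P=18$ kW and $\lambda=10$ vehicles per hour. Then $K=180$ kW/h and $C_{\max}=4$ MWh. The individual rate limits are $Kb=1200$ kW and $Ka=600$ kW.

Suppose the operator requests $\overline W=660$ kW and $\underline W=330$ kW, so that $\overline w=\underline w=0.55$. The theorems of [1] place the largest volume of the fluid model between 2.79 and 3.96 MWh. By Theorem 2 it equals 2.79 MWh. The numbers in (10) are 100, 70 and 15, so by Theorem 4 this value is also exact for the actual fleet with 100 active vehicles.

If the limits may vary with the level, Theorem 3 makes all 4 MWh of the fluid model available. With the same 2:1 ratio, the best limits at a level of $\xi$ MWh are 1200 kW and 600 kW, each multiplied by $\sqrt{1-|\xi|/2}$.

Now add a second fluid stream with $E=22$ kWh, $T=10$ h, $\overline P=11$ kW and the same arrival rate. The pool has $K=290$ kW/h and $C_{\max}=5.76$ MWh. For equal charge and discharge rates $W$, condition (11) holds up to $W=580$ kW. In this range the largest volume is exactly $C_{\max}-W^2/K$, which is 4.6 MWh at 580 kW.

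## VII. SUMMARY

A fluid stream of identical deferrable loads can emulate a battery exactly when the rates are within their individual limits and $C+\overline W\,\underline W/K\le C_{\max}$. This inequality is necessary for every collection satisfying $\mathcal A_{1\text{-}2}$, with or without foresight. It is also sharp for periodic streams when the numbers in (10) are integers, and for pools that satisfy (11).

We have not determined the exact capacity of periodic streams or pools outside these cases. Level-dependent limits whose ratio varies also remain open.

## APPENDIX

The first two lemmas are used for the upper bounds, and the last two for the policies. For a load $j$, define

$$F_j(z)=z^+-\frac{a_j}{T_j}\,z\ \ge 0 .$$

*Lemma 1:* For every $y\in\mathbb R$,

$$\int_0^{T_j}F_j(a_j+y-\sigma)\,d\sigma\le\frac{a_jb_j+y^2}{2}.$$

*Proof:* Drop the index. Since $\int_0^T(a+y-\sigma)^+d\sigma\le(a+y)^2/2$, the integral is at most

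$$\frac{(a+y)^2}{2}-a\Big(a+y-\frac T2\Big)=\frac{y^2+a(T-a)}{2}.\qquad∎$$

Let $\mathcal J(t)$ be the set of loads whose window contains $t$. Write $\sigma_j^+(t)=t-\tau_j$ and $\sigma_j^-(t)=\tau_j+T_j-t$. Set $\tilde e_j=e_j-e_j^{\rm nom}$, $\tilde p_j=p_j-p_j^{\rm nom}$ and

$$V^\pm(t)=\int\big(\sigma_j^\pm(t)-a_j\big)\,\tilde e_j(t)\,d\nu .$$

Only loads in $\mathcal J(t)$ contribute, and for these the integrand is at most $\overline P_j(T^*)^2$ in absolute value. By $\mathcal A_1$, $V^\pm$ is bounded uniformly over all times and schedules.

*Lemma 2:* Suppose a schedule tracks $w$. For every bounded function $y$, every $J=[t_0,t_1]\subset[0,\infty)$ and either sign,

$$\int_J(\pm S+yw)\,dt\le\int_J\int_{\mathcal J(t)}\overline P_jF_j\big(a_j+y(t)-\sigma_j^\pm(t)\big)\,d\nu\,dt+V^\pm(t_1)-V^\pm(t_0). \tag{12}$$

*Proof:* The product rule gives

$$\pm\tilde e_j+y\tilde p_j=\frac{d}{dt}\Big[(\sigma_j^\pm-a_j)\tilde e_j\Big]+(a_j+y-\sigma_j^\pm)\,\tilde p_j .$$

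Outside the window, $\tilde p_j=0$. Inside it, $\tilde p_j=p_j-\overline P_ja_j/T_j$ with $0\le p_j\le\overline P_j$, so $z\tilde p_j\le\overline P_jF_j(z)$ for every real $z$. Integrate over $J$ and over the loads. Fubini's theorem applies by $\mathcal A_1$. ∎

For a single stream and $\eta\in(0,1)$, set

$$q=\eta(1-\eta),\qquad M=\frac{(1-\eta)a+\eta b}{2},\qquad \ell_0=\min\Big\{\frac a\eta,\frac b{1-\eta}\Big\}.$$

Let $I(s)=\{\sigma:\underline x_\sigma<Z_s(\sigma)<\overline x_\sigma\}$, let $\ell(s)$ be its length, and define

$$\Gamma(s)=\int_0^T\Big(X_s(\sigma)-\frac{a\sigma}{T}\Big)d\sigma .$$

Under (7), a fluid stream stores $S(t)=K\Gamma(s(t))$. The length $\ell$ is also computed in the proof of [1, Theorem 2].

*Lemma 3:* The function $\Gamma$ is an odd increasing bijection from $[-M,M]$ to $[-ab/2,ab/2]$, and on $[-M,M]$,

$$\Gamma'(s)=\ell(s)=\min\Big\{\ell_0,\ \sqrt{(ab-2|\Gamma(s)|)/q}\Big\}. \tag{13}$$

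Suppose further that $0<m\le b$, $0<n\le a$ and $\eta=n/(m+n)$, and set

$$s^*=\frac{am+bn-2mn}{2(m+n)}\ \ge0 .$$

Then $\ell\ge m+n$ on $[-s^*,s^*]$, and $\Gamma(s^*)=(ab-mn)/2$. The breakpoints of $X_{s^*}$ lie in $\{0,a-n,a+m,T\}$, and those of $X_{-s^*}$ lie in $\{0,b-m,b+n,T\}$.

*Proof:* The set $I(s)$ is the intersection of the intervals $\{0<Z_s<a\}$ and $\{0<\sigma-Z_s<b\}$. Their lengths are $a/\eta$ and $b/(1-\eta)$, with mean $M/q$. Their centers are $T/2-s/\eta$ and $T/2+s/(1-\eta)$, at distance $|s|/q$. Hence

$$\ell(s)=\min\{\ell_0,(M-|s|)/q\}\qquad\text{for } |s|\le M .$$

Differentiating under the integral gives $\Gamma'=\ell$. The identity $X_{-s}(T-\sigma)=a-X_s(\sigma)$ shows that $\Gamma$ is odd. Since $Z_M(\sigma)=a+\eta(\sigma-a)$, we have $X_M=\overline x$ and $\Gamma(M)=ab/2$.

It follows that $ab-2|\Gamma(s)|=2\int_{|s|}^M\ell$. This equals $q\ell(s)^2$ if $(M-|s|)/q\le\ell_0$, and exceeds $q\ell_0^2$ otherwise. This proves (13).

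For the second part, note that $\ell_0\ge m+n$, $s^*=M-q(m+n)$ and $q(m+n)^2=mn$. These give the claims about $\ell$ and $\Gamma(s^*)$. The line $Z_{s^*}(\sigma)=a+\eta(\sigma-a-m)$ meets $\overline x$ at $a-n$ and $a+m$. Between these points it lies within the two bounds, and on the rest of $[0,T]$ it lies above $\overline x$. This gives the breakpoints of $X_{s^*}$. Those of $X_{-s^*}$ follow by reflection. ∎

*Lemma 4:* The trajectories (7) satisfy (2) if

$$-\eta(t'-t)\le s(t')-s(t)\le(1-\eta)(t'-t)\qquad\text{for all } t<t'. \tag{14}$$

*Proof:* As functions of $t$, each of $Z_{s(t)}(t-\tau)$, $\underline x_{t-\tau}$ and $\overline x_{t-\tau}$ is nondecreasing and 1-Lipschitz. Maxima and minima preserve both properties, so $0\le p_\tau\le\overline P$. Both bounds equal $0$ for $t\le\tau$ and equal $a$ for $t\ge\tau+T$. ∎

### A. Proof of Proposition 1

Apply Lemma 2 with $y=w/K$. At each time, $\sigma_j^\pm$ ranges over $[0,T]$ with density $\lambda$. By Lemma 1, the inner integral in (12) is at most $C_{\max}/2+w^2/(2K)$.

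The energies of two loads of the same age $\sigma$ differ by at most $\overline P(\overline x_\sigma-\underline x_\sigma)$. Therefore

$$|V^\pm(t_1)-V^\pm(t_0)|\le TK\int_0^T(\overline x_\sigma-\underline x_\sigma)\,d\sigma=TC_{\max}.$$

Thus $\int_J\big(\pm S+w^2/(2K)\big)dt\le C_{\max}(|J|/2+T)$ for both signs, which is (4). ∎

### B. Proof of Theorem 1 (and of (6))

Fix $\delta\in(0,C]$. Let $\zeta$ be the periodic function that rises from $0$ to $\delta$ with slope $\overline W$ and returns to $0$ with slope $-\underline W$. Its period is $\Pi=\delta/\overline W+\delta/\underline W$. Over one period, $\zeta$ has mean $\delta/2$, and $(\zeta')^2$ has mean $\delta(\overline W+\underline W)/\Pi=\overline W\,\underline W$.

Let $L$ be a positive multiple of $\Pi$, let $t_*=C/\min(\overline W,\underline W)$, and set

$$J_+=[t_*,\,t_*+L],\qquad J_-=[2t_*+L,\,2t_*+2L].$$

For a phase $u\in[0,\Pi)$, define

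$$\chi(t)=\begin{cases}0,&t\le0,\\ C/2-\delta+\zeta(t+u),&t\in J_+,\\ -C/2+\zeta(t+u),&t\in J_-.\end{cases}$$

Interpolate linearly across the two gaps, and keep $\chi$ constant after $J_-$. Each gap has length $t_*$, so $w=\chi'$ belongs to $\mathbb B(\phi)$.

Take any schedule that tracks $w$, and let $y(t)=\zeta'(t+u)/K$. Add (12) on $J_+$ with the plus sign to (12) on $J_-$ with the minus sign. The constant $S(0)$ cancels, and we obtain

$$L(C-\delta)+\frac{2L\overline W\,\underline W}{K}\le Q_+(u)+Q_-(u)+B. \tag{15}$$

Here $Q_\pm(u)$ are the double integrals in (12), and $B$ is independent of $L$, $u$ and the schedule. No term of (15) depends on the schedule.

Now average (15) over $u$. For each fixed $t$, a uniform phase gives $y(t)$ the law of one and the same random variable $Y$, with $\mathbb EY^2=\overline W\,\underline W/K^2$. Since $F_j\ge0$, we may change the order of integration and extend the time integral for each contributing load to its whole window. Lemma 1 then gives

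$$\frac1\Pi\int_0^\Pi Q_\pm(u)\,du\le\int_{\min J_\pm-T^*\le\tau_j\le\max J_\pm}\overline P_j\,\frac{a_jb_j+\mathbb EY^2}{2}\,d\nu .$$

By $\mathcal A_{1\text{-}2}$, the right side equals $\frac L2\big(C_{\max}+\overline W\,\underline W/K\big)+o(L)$. Dividing the averaged inequality by $L$ and letting $L\to\infty$ yields

$$C-\delta+\overline W\,\underline W/K\le C_{\max}.$$

Letting $\delta\to0$ proves (5).

For (6), fix any one phase and add (4) on $J_+$ and on $J_-$. This gives

$$C-\delta+\overline W\,\underline W/K\le C_{\max}(1+2T/L).$$

A fluid stream consumes between $0$ and $KT$, with nominal value $Ka$. Tracking therefore requires $\overline W\le Kb$ and $\underline W\le Ka$. Hence $\delta=\Pi/(1/\overline W+1/\underline W)\le\Pi C_{\max}/T$, and (6) follows. ∎

### C. Proof of Theorems 2 and 3

We first prove sufficiency in Theorem 3. Write $\overline W(\xi)=(1-\eta)r(\xi)$ and $\underline W(\xi)=\eta r(\xi)$. Condition (8) implies $C\le C_{\max}$ and $r\le R$, with $R$ as in (9). By (13), $R(\xi)=K\ell(\Gamma^{-1}(\xi/K))$.

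For $w\in\mathbb D$, set $s(t)=\Gamma^{-1}(\chi(t)/K)$. This function is continuous. On the open set where $|s(t)|<M$, it is locally Lipschitz, and

$$\dot s=\frac{w}{K\ell(s)}\in[-\eta,1-\eta].$$

If $t<t'$ and $s(t)\ne s(t')$, then $[t,t']$ contains a subinterval on which $s$ passes from $s(t)$ to $s(t')$ and, except at the endpoints, stays strictly between them. Integrating $\dot s$ over this subinterval gives (14). By Lemma 4, (7) is a schedule, and it has $S=K\Gamma(s)=\chi$.

For necessity in Theorem 3, fix $|\xi|<C/2$ and $\beta\in(0,1)$. Let $\chi$ move slowly from $0$ to $\xi$, and then oscillate forever between $\xi$ and $\xi+\delta$ with slopes $\beta\overline W(\xi)$ and $-\beta\underline W(\xi)$. The limits are continuous and positive in the interior, so this signal lies in $\mathbb D$ for small $\delta$.

The bounds on aggregate consumption give $\beta\overline w(\xi)\le1$ and $\beta\underline w(\xi)\le1$. Since $S=\chi$, Proposition 1 on longer and longer intervals gives

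$$2|\xi+\delta/2|+\beta^2\,\overline W(\xi)\underline W(\xi)/K\le C_{\max}.$$

Let $\delta\to0$ and then $\beta\to1$. This proves (8) in the interior, and continuity extends it to the endpoints.

In Theorem 2, the implication 1 ⇒ 2 is immediate. The implication 2 ⇒ 3 follows from Theorem 1 and the bounds on aggregate consumption. The implication 3 ⇒ 1 is the case of constant limits in Theorem 3.

Finally, for positive parameters, $\mathbb B(\phi)\subset\mathbb B(\phi')$ holds exactly when $\phi\le\phi'$ componentwise. If (1) is strict, the volume can be increased. If equality holds, any increase of a parameter violates (1). This identifies the maximal batteries. ∎

### D. Proof of Theorem 4

Exactly $\lambda T$ loads are active at almost every time. Aggregate consumption thus lies in $[0,KT]$, with nominal value $Ka$. Together with Theorem 1, this gives 2 ⇒ 3. It remains to prove 3 ⇒ 1.

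Choose units with $\lambda=\overline P=1$, and put $m=\overline W$, $n=\underline W$ and $\eta=n/(m+n)$. Then $m\le b$, $n\le a$ and $C\le ab-mn$. By hypothesis, $T$, $a+m$ and $a-n$ are integers. So are $b-m$, $b+n$ and $m+n$.

The ages at time $t$ form the set $t+\mathbb Z$. The profile $X_s$ therefore stores

$$G(t,s)=\sum_{\sigma\in t+\mathbb Z}g_s(\sigma),\qquad g_s(\sigma)=X_s(\sigma)-[a\sigma/T]_0^a .$$

We use a counting fact: for an integer $k$, an open interval of length at least $k$ contains at least $k$ ages, provided neither endpoint is an age.

*Step 1: the equation $G(t,s)=\chi(t)$ has a unique solution in $[-s^*,s^*]$.* By Lemma 3, the functions $g_{\pm s^*}$ are continuous, compactly supported and piecewise linear with integer breakpoints. Each is thus a linear combination of the functions $(1-|\sigma-k|)^+$, $k\in\mathbb Z$. For each of these, the integral and the sum over $t+\mathbb Z$ both equal one. Hence, for every $t$,

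$$G(t,\pm s^*)=\Gamma(\pm s^*)=\pm(ab-mn)/2 .$$

For fixed $t$, the function $G(t,\cdot)$ is continuous and piecewise linear. For all but finitely many $s\in[-s^*,s^*]$, no age is an endpoint of $I(s)$, and the slope equals the number of ages in $I(s)$. This number is positive because $\ell(s)\ge m+n\ge1$. Since $|\chi(t)|\le(ab-mn)/2$, there is a unique solution $s(t)$.

*Step 2: the upper bound in (14).* Fix $t_0$ and let $s_+(t)=s(t_0)+(1-\eta)(t-t_0)$. Consider the times $t\ge t_0$ with $s_+(t)\le s^*$, and the trajectories (7) generated by $s_+$. Write

$$X_s=[H_s]_0^a,\qquad H_s(\sigma)=[Z_s(\sigma)]_{\sigma-b}^{\sigma}.$$

For each load, $H_{s_+(t)}(t-\tau)$ increases at unit speed in $t$. A load therefore draws full power while its age lies in the open interval $U=\{\sigma:0<H_{s_+(t)}(\sigma)<a\}$. Its age is an endpoint of $U$ at no more than two times.

As a function of $\sigma$, $H_s$ rises by $a$ across $U$. Its slope is $\eta$ on $I(s)\subset U$ and $1$ on the rest of $U$. Hence

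$$|U|=a+(1-\eta)\ell(s_+(t))\ge a+m .$$

So at least $a+m$ loads draw full power at almost every time. Nominal consumption is $a$, and therefore

$$G(t,s_+(t))\ge\chi(t_0)+m(t-t_0)\ge\chi(t).$$

By Step 1, $s(t)\le s_+(t)$. This inequality is trivial once $s_+(t)>s^*$.

*Step 3: the lower bound in (14).* Let $s_-(t)=s(t_0)-\eta(t-t_0)$. On $[0,T]$, the idle time $\sigma-X_s(\sigma)$ is a profile of the same form as $X_s$, with $(a,b,\eta,s)$ replaced by $(b,a,1-\eta,-s)$. Apply the argument of Step 2 to this profile. While $s_-(t)\ge-s^*$, the loads draw no power on an interval of ages of length $b+\eta\ell\ge b+n$.

At least $b+n$ of the $T$ active loads are thus idle, and consumption is at most $a-n$. It follows that

$$G(t,s_-(t))\le\chi(t_0)-n(t-t_0)\le\chi(t),$$

so $s(t)\ge s_-(t)$. Again this is trivial once $s_-(t)<-s^*$.

We have shown (14). By Lemma 4, (7) is a schedule, and $S=\chi$ by construction. ∎

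### E. Proof of Theorem 5

(i) By Theorem 1, it suffices to realize a battery that satisfies (5). Use $\eta=n/(m+n)$ in every stream, and let $\Gamma_i$, $\ell_i$ and $s_i^*$ be as in Lemma 3. Set $D=\min_k(a_kb_k-mn)/2$. By (11),

$$(m+n)s_i^*\le D\le\Gamma_i(s_i^*)\qquad\text{for all } i. \tag{16}$$

By (5),

$$\sum_iK_i\Gamma_i(s_i^*)=\frac{C_{\max}-Kmn}{2}\ge \frac C2>0. \tag{17}$$

So some $s_i^*$ is positive. Then (16) shows that $D$ and all the $s_i^*$ are positive. By (16), we can choose $\gamma_i\in[0,1]$ such that

$$\rho_i(s)=(1-\gamma_i)(m+n)s+\gamma_i\Gamma_i(s)$$

satisfies $\rho_i(s_i^*)=D$. The function $\rho_i$ is an odd $C^1$ bijection from $[-s_i^*,s_i^*]$ to $[-D,D]$, with $m+n\le\rho_i'\le\ell_i$. Define

$$\Phi(z)=\sum_iK_i\,\Gamma_i\big(\rho_i^{-1}(z)\big),\qquad |z|\le D.$$

Then $\Phi$ is odd, $\Phi'=\sum_iK_i\ell_i/\rho_i'\ge K$, and $\Phi(D)\ge C/2$ by (17).

For $w\in\mathbb B(\phi)$, set $z(t)=\Phi^{-1}(\chi(t))$ and $s_i(t)=\rho_i^{-1}(z(t))$. These functions are Lipschitz, with

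$$\dot z\in[-n,m],\qquad \dot s_i\in\Big[-\frac n{m+n},\frac m{m+n}\Big]=[-\eta,1-\eta].$$

By Lemma 4, (7) is a schedule in each stream. The total stored energy is $\Phi(z)=\chi$.

(ii) The energy $S_i$ stored by stream $i$ satisfies $|S_i|\le K_ia_ib_i/2$ and $-K_ia_i\le\dot S_i\le K_ib_i$. Let $\chi$ move to $-C/2$ and then perform $N$ complete cycles between $-C/2$ and $C/2$ at the rates $\overline W$ and $-\underline W$.

For a schedule that tracks this signal, let $A_i$ be the total change of $S_i$ over the $N$ charging phases. Then $\sum_iA_i=NC$, and

$$A_i\le NK_ia_ib_i,\qquad A_i\le NK_ib_i\frac{C}{\overline W},\qquad A_i\le NK_ia_i\frac{C}{\underline W}+K_ia_ib_i .$$

The last bound holds because all but at most $K_ia_ib_i$ of the gain must be released during the discharging phases. Sum the smallest of the three bounds over $i$, divide by $NC$, and let $N\to\infty$. This gives $\Theta\ge1$.

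Conversely, suppose $\Theta\ge1$, and let $\theta_i$ be the $i$th term of $\Theta$. We split the signal in fixed proportions, as in [5], giving stream $i$ the share $\theta_i/\Theta$. Stream $i$ must then realize the battery with parameters $(\theta_i/\Theta)\alpha\phi$. Each of its three normalized parameters is at most $\alpha$. Since $\alpha+\alpha^2=1$, Theorem 2 shows that it can do so. ∎
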